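# The Price of Unknown Noise Rates in Weakly Supervised Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated agreement lets an agent compare policies from noisy binary rewards without knowing the noise rates. We determine how far this property extends. We study episodic reinforcement learning (RL) and behavioral cloning (BC) on $S$ states. The clean reward or expert action is deterministic, and it passes through an unknown confusion matrix whose error rates are at most a constant below $1/2$. The goal is to select a near-best member of a given policy class, which need not contain the expert. We find the minimax rate up to constant factors, with the horizon, the action set, the reward levels and the noise bound held fixed. For two policies and a small constant accuracy, $\Theta(1)$ episodes suffice with two reward levels and episodes of fixed length. The sample size becomes $\Theta(S^{2/3})$ for BC with two actions, and for two rewards of opposite signs when episodes can end early. It becomes $\Theta(S^{4/5})$ with three or more actions in BC, or three or more reward levels in RL. These polynomial lower bounds hold for every positive noise bound and for learners that may output any policy. When the confusion matrix is known, the dependence on $S$ disappears.

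## 1 Introduction

Rewards and demonstrations are often corrupted, and the corruption is rarely known. Wang, Guo, Zhu and Liu [1] model it by an unknown confusion matrix $C$ and propose PeerPL, which scores a policy by its correlated agreement with the weak supervision. Their Lemma 1 shows that a binary peer reward is, in expectation, an increasing affine function of the clean reward. Their Theorem 1 states an $O(N^{-1/2})$ error bound for cloning a deterministic expert with two actions from $N$ demonstrations. Neither statement involves the number of states. This is a main motivation for the method, since estimating $C$ from repeated visits [5] is expensive in large state spaces.

The learning goal in [1] is the best policy of a class $\Pi$ under clean supervision. It is natural to ask whether this goal can always be met without knowing $C$ and without paying for the number of states. One might hope that more peers, or a better agreement score, would handle several reward levels, episodes that end early, or an expert outside $\Pi$.

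We show that no method handles any of these three cases at a cost independent of $S$, and we determine the cost. Our contributions are as follows. (1) We give the minimax rate for both RL and BC, as a joint function of the sample size, the number of states and the size of the class, with no logarithmic gap (Theorem 1). (2) We prove lower bounds of order $S^{2/3}$ and $S^{4/5}$ that need only two policies and two candidate confusion matrices (Theorem 2). (3) We give a matching algorithm that requires no class to be frequent and assumes nothing about the state distribution (Theorem 3). All results assume a deterministic clean signal and error rates bounded below $1/2$. We do not optimize the dependence on the horizon or on the other fixed parameters.

### 1.1 Related Work

**Learning with Noisy Supervision.** A known invertible $C$ can be removed by an unbiased correction [3, 4, 5], which we use as a final step. Peer loss [2] and PeerPL [1] avoid knowledge of $C$. Bakshi and Maity [6] show that unknown noise rates leave the Bayes classifier unidentified, except for balanced binary problems. Their argument allows random clean labels. With the deterministic signals of [1], the problem is identifiable and the question is the rate. Reeve and Kabán [8] give rates under smoothness and tail conditions. Mansouri and Ben-David [7] bound the approximation factor of positive-unlabeled learning with an unknown class prior.

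**Repeated Labels.** The closest positive results are those of Liu, Cheng and Zhang [9] and Zhu, Song and Liu [10]. The former use Kruskal's theorem [11] to show that three noisy labels of one instance are necessary and sufficient for identifying a full-rank $C$. The latter estimate $C$ from triples of neighbors. Robust forms of Kruskal's theorem appear in [12]. In these works the triples are supplied, whereas our learner must wait for states to recur. A birthday calculation then suggests $S^{2/3}$ samples. We show that this is too optimistic once there are three labels.

**Imitation of Noisy Experts.** Sriraman et al. [13] and Lee, Gil and Kang [14] study how noise interacts with the horizon when the expert belongs to the class. Our lower bounds concern a different obstacle, which is present in episodes of one or two steps.

**Distribution Testing.** Matching low moments and hiding the remaining signal behind heavier elements is a technique from distribution testing [15, 16]. Our prior follows the pattern used by Canonne, Diakonikolas, Kane and Stewart [17] for conditional independence, where it gives the exponents $6/7$ and $7/8$. The exponent $4/5$ also occurs in testing structured distributions [18]. To our knowledge, neither the lower bounds below nor the matching upper bounds were known for learning under an unknown confusion matrix.

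## 2 Policy Learning with an Unknown Confusion Matrix

### 2.1 Weak Supervision

Fix $K\ge2$ and $e\in(0,1/2)$, and put $\eta=1-2e$. Let $\mathcal C$ be the set of row-stochastic $K\times K$ matrices with all diagonal entries at least $1-e$. A clean label $j\in[K]$ is observed as a draw from row $C_j$ of some $C\in\mathcal C$, with fresh randomness at every observation. The learner knows $e$ but not $C$.

**BC with Weak Demonstrations.** There are $S$ states and $K$ actions. The state distribution $\mu$ and the deterministic expert $\pi_E$ are unknown. The learner receives $N$ independent pairs $(s,\tilde a)$ with $s\sim\mu$ and $\tilde a\sim C_{\pi_E(s)}$. As in Theorem 1 of [1], performance is agreement with the clean expert:
$$J(\pi)=\mathbb E_{s\sim\mu}\,\pi(\pi_E(s)\mid s).$$

**RL with Noisy Rewards.** There are $S$ states, $A\ge2$ actions and a horizon $H$. The initial distribution and the transitions are unknown. The unknown reward $r(s,a)$ is deterministic and takes one of $K$ known, distinct levels $R_1,\dots,R_K\in[-1,1]$. Its level is observed through $C$. The learner plays $N$ episodes adaptively and cannot choose their initial states. The value $J(\pi)$ is the expected sum of clean rewards. In the *fixed-length* model every episode has $H$ steps. In the *terminating* model a transition may end the episode earlier, as in CartPole.

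### 2.2 Learning Goal

Given a finite class $\Pi$, a learner outputs a policy $\hat\pi$. Its *excess loss* is $\max_{\pi\in\Pi}J(\pi)-\mathbb E J(\hat\pi)$. It is *proper* if $\hat\pi\in\Pi$. Let $\mathcal E(N,S,M)$ be the minimax excess loss of proper learners, for the worst class with at most $M$ policies.

Unless stated otherwise, constants depend only on $K$ and $e$, and in RL also on $A$, $H$ and the reward levels.

## 3 The Minimax Rate

### 3.1 A Unified Statement

We assign to each problem an order $q$, given in the table, and define
$$\Phi_q(N,S)=\frac{S^{1-1/q}\,\min\{N,S\}^{1/(2q)}}{N}.$$

| Problem | $q$ | Extra samples for excess loss $\varepsilon$ |
|---|---|---|
| Fixed-length RL, $K=2$ | 1 | none |
| BC, $K=2$ | 2 | $\min\{S^{2/3}\varepsilon^{-4/3},\ S^{3/4}\varepsilon^{-1}\}$ |
| Terminating RL, $K=2$, $R_1<0<R_2$, $H\ge2$ | 2 | $\min\{S^{2/3}\varepsilon^{-4/3},\ S^{3/4}\varepsilon^{-1}\}$ |
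| BC or either RL model, $K\ge3$ | 3 | $\min\{S^{4/5}\varepsilon^{-6/5},\ S^{5/6}\varepsilon^{-1}\}$ |

**Theorem 1.** *For each problem in the table there is a constant $S_0$ such that, for all $S\ge S_0$, $N\ge1$ and $2\le M\le2^S$,*
$$\mathcal E(N,S,M)\asymp\min\Big\{1,\ \sqrt{\frac{\log M}{N}}+\Phi_q(N,S)\Big\}.$$

For small $\varepsilon$, the sample complexity is therefore of order $\varepsilon^{-2}\log M$ plus the last column. The first term suffices when $C$ is known, so the last column is the price of not knowing $C$. The first row is the setting in which Lemma 1 of [1] applies, and the other rows show that its benefit does not extend. The tabular $Q$-learning guarantee of [1] is unaffected, because tabular learning already pays for every state.

### 3.2 Overview of the Idea

**Toy Example.** Consider one-step episodes with rewards in $\{-1,0,1\}$. Action 1 always pays $0$, and action 2 pays $\pm1$ depending on the state. In the first world, a fraction $5/9$ of the states pay $+1$. This reward is reported as $-1$ with probability $0.1$, and the reward $-1$ is always reported correctly. The second world is the mirror image. Action 2 is worth $1/9$ in the first world and $-1/9$ in the second.

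In both worlds, one observation of action 2 is a fair coin. Two observations at the same state are $(+,+)$ or $(-,-)$ with probability $0.45$ each. Only a third observation separates the worlds: $(+,+,+)$ has probability $0.405$ in the first and $0.445$ in the second.

**Intuition.** Among $N\le S$ episodes, about $N^3/S^2$ states are seen three times. Now add about $N$ *masking* states, each of probability about $1/N$, at which both actions pay $0$. Let the reward $0$ occasionally be reported as $\pm1$. These states do not affect the comparison of the actions. However, they produce order $N$ triples of reports $\pm1$, whose counts fluctuate by order $\sqrt N$. The signal becomes visible only when $N^3/S^2\gtrsim\sqrt N$, that is, when $N\gtrsim S^{4/5}$.

With only two labels, the masking states must carry one of the two labels in question, and so they reveal one row of $C$. Pairs then identify the other row, and the condition becomes $N^2/S\gtrsim\sqrt N$, or $N\gtrsim S^{2/3}$. The next two sections make both calculations rigorous.

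## 4 Lower Bounds by Masking

**Theorem 2.** *Consider a problem in the table with $q\in\{2,3\}$. There are constants $c>0$ and $S_0$ such that, for each $S\ge S_0$, there is a class of two deterministic policies with the following properties. They hold for every $N\ge1$, even if $C$ is known to be one of two given matrices.*

1. *Every proper learner has excess loss at least $c\min\{1,\Phi_q(N,S)\}$ on some instance.*
2. *In RL with $K\ge3$, the same bound holds for learners that may output any policy.*
3. *In every such problem, a learner that may output any policy has excess loss at least $c\min\{1,S^{(2q-2)/(2q-1)}/N\}$ on some instance.*

Thus, at a small constant accuracy, $S^{2/3}$ or $S^{4/5}$ samples are necessary whatever the learner outputs. Since $e>0$ is arbitrary, the bounds also apply to the larger binary noise model $e_++e_-<1$ of [1].

The construction starts from two noise models that agree on fewer than $q$ repeated observations. Call $o$ the *masking label*, where $o=1$ if $q=2$ and $o=3$ if $q=3$.

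**Lemma 1.** *Let $q=\min\{K,3\}$ and $p_0\in(0,1)$. There are $g>0$ and $C^1,C^2\in\mathcal C$ such that $p^1=p_0-g$ and $p^2=p_0+g$ lie in $(0,1)$, and the following hold.*

- *Rows 1 and 2 of both matrices are supported on $\{1,2\}$.*
- *The matrices have the same row $C_o$, which gives probability at least $e/2$ to each of the labels 1 and 2.*
- *For $k<q$, the distribution $Q_k^\theta=(1-p^\theta)(C_1^\theta)^{\otimes k}+p^\theta(C_2^\theta)^{\otimes k}$ does not depend on $\theta\in\{1,2\}$.*

**The Prior.** Take $m$ *ordinary* states and parameters $0<b\le m/2$ and $0<\delta<1$. Put $L=(m-b)\delta$. Draw $\theta$ uniformly from $\{1,2\}$ and use the matrix $C^\theta$. Each ordinary state independently receives a weight and a label:

- with probability $b/m$ it is *masking*, with weight $1$ and label $o$;
- otherwise it is *light*, with weight $\delta$, and its label is 2 with probability $p^\theta$ and 1 with probability $1-p^\theta$.

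Two further states $u$ and $v$ have label $o$ and weights $2N+L$ and $b$. Write $\lambda_x$ for the weight of state $x$ and $\Lambda$ for the total weight, and set $\mu(x)=\lambda_x/\Lambda$. In the *Poisson experiment*, each state $x$ independently yields a string of $\mathrm{Poi}(\lambda_x)$ noisy labels.

**Lemma 2.** *Let $c_0=(e/2)^{3/2}/4$. If $\delta^2\le e/2$ and $m\delta^q\le c_0\sqrt b$, then the laws of the Poisson experiment given $\theta=1$ and given $\theta=2$ are within total variation distance $1/2$.*

Appendix A proves both lemmas and embeds this prior in each problem.

## 5 A Matching Algorithm

### 5.1 A Common Form for RL and BC

Both problems supply independent records $(\omega,x,\tilde Y)$. Here $x$ is one of $D$ *items* and has an unknown clean label $y(x)$. Given $(\omega,x)$, the noisy label $\tilde Y$ has law $C_{y(x)}$. Each policy has a known column vector $f_\pi(\omega)\in[-1,1]^K$ such that
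$$J(\pi)=\Gamma\,\mathbb E\big[f_\pi(\omega)_{y(x)}\big].\tag{1}$$

In BC, take $\omega=x=s$, $f_\pi(s)_j=\pi(j\mid s)$, $D=S$ and $\Gamma=1$.

In RL, we use the random-trajectory method of [19]. Play uniformly random actions and draw a uniform step $h\in[H]$. Let $\omega$ be the states and actions up to step $h$, let $x=(s_h,a_h)$, and put
$$f_\pi(\omega)_j=A^{h-H}R_j\prod_{i\le h}\pi(a_i\mid s_i).$$
Importance weighting gives (1) with $D=SA$ and $\Gamma=HA^H$. If the episode ends before step $h$, the record is *blank*: it has no item and contributes zero to every average.

### 5.2 Agreement Between Repeated Visits

For $B\in\mathcal C$ and an array $T\in(\mathbb R^K)^{\otimes k}$ with $k\in\{2,3\}$, apply the map $\rho\mapsto\rho B^{-1}$ to each of the first two modes of $T$. Let $|T|_B$ be the sum of the absolute values of the resulting entries whose first two indices differ. This seminorm measures how much two labels of the same item still disagree after correction by $B$.

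**Lemma 3.** *Every $B\in\mathcal C$ is invertible, the rows of $B^{-1}$ have $\ell_1$ norm at most $1/\eta$, and $|T|_B\le\eta^{-2}\|T\|_1$. For $C\in\mathcal C$, put $\Delta_j=\frac12\|B_j-C_j\|_1$. Then for all $t_1,\dots,t_K\ge0$,*
$$\Big|\sum_jt_jC_j^{\otimes3}\Big|_B\ \ge\ \eta^2\sum_jt_j\Delta_j.\tag{2}$$
*If $K=2$, the following also holds, as does its version with the indices exchanged:*
$$\Big|\sum_jt_jC_j^{\otimes2}\Big|_B\ \ge\ \eta\,t_2\Delta_2-t_1\Delta_1.\tag{3}$$

Inequality (2) controls every row in proportion to its own weight, however unequal the weights are. This matters because masking states can supply almost all of the triples.

**Algorithm.** Let $N\ge2$ and $n=N/4$.

1. Draw $N'\sim\mathrm{Poi}(n)$. If $N'>N/2$, set $\hat C=I$ and go to step 4. Otherwise group the first $N'$ records by item.
2. Form three families of label tuples. The family $G_2$ contains the first two labels of each item seen at least twice. The family $G_3$ contains the first three labels of each item seen at least three times. The family $G_*$ contains $\lfloor n_x/3\rfloor$ disjoint consecutive triples from each item $x$, where $n_x$ is its count.
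3. Let $\hat T_G$ be the array of tuple counts of family $G$. Choose
$$\hat C\in\arg\min_{B\in\mathcal C}\ \max_{G\ne\emptyset}\ \frac{|\hat T_G|_B}{\sqrt{|G|}},$$
with $\hat C=I$ if all three families are empty.
4. Output the policy in $\Pi$ that maximizes the average of $(\hat C^{-1}f_\pi(\omega))_{\tilde Y}$ over the last $\lfloor N/2\rfloor$ records.

**Theorem 3.** *Let $q=\min\{K,3\}$ and $w_j=\mathbb P(y(x)=j)$. For a constant $c'$ polynomial in $K$ and $1/\eta$,*
$$\mathbb E\sum_jw_j\|\hat C_j-C_j\|_1\le c'\big(N^{-1/2}+\Phi_q(N,D)\big).$$
*If $|\Pi|\le M$, the excess loss is at most $c'\,\Gamma\big(\sqrt{\log(2M)/N}+\Phi_q(N,D)\big)$. If $C$ is known and used in step 4, the term $\Phi_q$ can be omitted.*

Appendix B proves these statements, and Appendix C completes Theorem 1.

## 6 Conclusion

Unknown noise rates cost only a constant factor for binary rewards in episodes of fixed length. In the other settings we studied, they cost $S^{2/3}$ or $S^{4/5}$ samples at constant accuracy, and no agreement score can avoid this. Our upper bounds require deterministic clean signals and error rates bounded below $1/2$. The sharp dependence on $K$, $e$ and $H$ remains open, as does the exact rate for learners that may leave the class.

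## Appendix A: Proofs of the Lower Bounds

Throughout, $e$ is the noise bound, and the exponential function is written $\exp$.

### A.1 Proof of Lemma 1

For $j=1,2$, we take row $j$ to be $(1-\alpha_j,\alpha_j,0,\dots,0)$, with $\alpha_j$ depending on the mixing weight $p$.

If $q=2$, set
$$\alpha_1=e/2,\qquad\alpha_2=e/2+p_0(1-e)/p.$$
The mean $(1-p)\alpha_1+p\alpha_2$ does not depend on $p$.

If $q=3$, put $\bar\alpha=e/2+p_0(1-e)$ and $\sigma=(1-e)\sqrt{p_0(1-p_0)}$, and set
$$\alpha_1=\bar\alpha-\sigma\sqrt{\frac p{1-p}},\qquad\alpha_2=\bar\alpha+\sigma\sqrt{\frac{1-p}p}.$$
The distribution with masses $1-p$ and $p$ at these points has mean $\bar\alpha$ and variance $\sigma^2$ for every $p$. Take row 3 to be $(e/2,e/2,1-e,0,\dots,0)$, and take any further rows from the identity matrix.

In both cases $(\alpha_1,\alpha_2)=(e/2,1-e/2)$ at $p=p_0$. By continuity, the matrices obtained at $p=p_0\pm g$ belong to $\mathcal C$ for small $g>0$. Finally, $Q_k^\theta$ is determined by the first $k$ moments of the two-point distribution of $\alpha$. ∎

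### A.2 Proof of Lemma 2

Given $\theta$, the strings of different states are independent. Those of $u$ and $v$ have the same law under both values of $\theta$. An ordinary state yields the string $z\in[K]^k$ with probability
$$P^\theta(z)=\frac1{k!}\Big[\frac bm\exp(-1)\,C_o^{\otimes k}(z)+\Big(1-\frac bm\Big)\exp(-\delta)\,\delta^kQ_k^\theta(z)\Big].$$
By Lemma 1, $P^1(z)\ne P^2(z)$ only if $k\ge q$ and $z\in\{1,2\}^k$. For such $z$,
$$P^2(z)\ge\frac{b}{3m}\cdot\frac{(e/2)^k}{k!}.$$
We have $\sum_z(Q_k^1(z)-Q_k^2(z))^2\le2$ and $\sum_{k\ge2}1/k!<1$. Since $2\delta^2/e\le1$, it follows that
$$\chi^2(P^1\|P^2)\le\frac{6m}b\sum_{k\ge q}\frac{(2\delta^2/e)^k}{k!}\le\frac{6m}b\Big(\frac{2\delta^2}e\Big)^q.$$
The Kullback–Leibler divergence of the whole experiment is at most $m$ times this quantity, hence at most $6c_0^2(2/e)^3=3/8$. Pinsker's inequality gives the claim. ∎

### A.3 Proof of Theorem 2

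**Step 1: the instances.** Put $m=\lfloor S/2\rfloor-2$. The $m+2$ states of the prior are the initial states, with distribution $\mu$. Unused states are unreachable. Let $V(j,a)$ be the value of taking action $a$ at an initial state with label $j$.

- *BC.* The label is the expert action, so $V(j,a)=\mathbb 1\{a=j\}$. Take $p_0=1/2$ and $\gamma=2g$.
- *RL with $K\ge3$.* Number the levels so that $R_1<R_3<R_2$. At a state with label $j$, action 2 pays $R_j$ and all other actions pay $R_3$. Every transition leads to $u$, where all actions pay $R_3$. Choose $p_0$ with $(1-p_0)R_1+p_0R_2=R_3$, and put $\gamma=g(R_2-R_1)$.
- *Terminating RL with $K=2$.* At an initial state every action pays $R_1$. Action 2 leads to a private copy of that state, and all other actions end the episode. At the copy of a state with label $j$, every action pays $R_j$ and ends the episode. Choose $p_0$ with $(1-p_0)R_1+p_0R_2=0$, and put $\gamma=g(R_2-R_1)$.

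In each case $0<\gamma\le2$ and $|V(j,a)-V(j,a')|\le2$. The choice of $p_0$ gives the following property.

> $(\ast)$ Average $V$ over the label of a light state, given $\theta$. Then action $\theta$ is optimal. If $\theta=1$, action 2 loses at least $\gamma$. If $\theta=2$, every action other than 2 loses at least $\gamma$.

Let $\Pi=\{\pi_1,\pi_2\}$. The policy $\pi_\theta$ takes action $\theta$ at ordinary states and action $3-\theta$ at $v$. At $u$, both policies take the same action, one that is optimal for label $o$. Actions at other states do not affect the value.

In both RL instances, an episode can be simulated from its initial state and one noisy label of that state. Indeed, the transitions are known, and all other noisy rewards have the known law $C_o$. It therefore suffices to treat learners that receive $N$ independent pairs of a state and a noisy label.

**Step 2: passing to the Poisson experiment.** Assume $b\le N$. Then
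$$\bar\Lambda:=\mathbb E\Lambda=2(N+L+b)\le2(2N+L),\qquad\Lambda\ge2N+L.$$
Given the instance, shuffling the Poisson data produces $\mathrm{Poi}(\Lambda)$ independent pairs. Run the learner on the first $N$ of them, and output $\pi_1$ if there are too few. By Chebyshev's inequality this failure has probability at most $4/\Lambda\le8/\bar\Lambda$. The change in expected value is therefore at most $16/\bar\Lambda$.

Let $\hat\pi$ be the output in the Poisson experiment, and define
$$\psi_x=V(y(x),\pi_\theta(x))-\mathbb E_{a\sim\hat\pi(\cdot\mid x)}V(y(x),a),\qquad X=\sum_x\lambda_x\psi_x.$$
Then $|\psi_x|\le2$ and $J(\pi_\theta)-J(\hat\pi)=X/\Lambda$.

Let $Z\sim\mathrm{Bin}(m,b/m)$ be the number of masking states, so that $\mathbb E|Z-b|\le\sqrt b$. Since $|X|\le2\Lambda$ and $|\Lambda-\bar\Lambda|\le|Z-b|$, replacing $X/\Lambda$ by $X/\bar\Lambda$ changes the expectation by at most $2\sqrt b/\bar\Lambda$. Averaged over the prior, the excess loss of the original learner is thus at least
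$$\frac{\mathbb EX-2\sqrt b-16}{\bar\Lambda}.\tag{4}$$

**Step 3: the light states.** Assume the hypotheses of Lemma 2, and also $\delta\le\gamma/20$. Fix an ordinary state $x$. Let $F$ be the event that $x$ is light and yields no label. This event is independent of $\theta$ and has probability $(1-b/m)\exp(-\delta)$.

Given $F$ and $\theta$, the label of $x$ is independent of the data, and the data of the other states have their original law. Put $\phi_\theta=\mathbb E[\hat\pi(2\mid x)\mid F,\theta]$. Lemma 2 gives $|\phi_1-\phi_2|\le1/2$. By $(\ast)$,
$$\mathbb E[\psi_x\mid F]\ge\frac\gamma2(\phi_1+1-\phi_2)\ge\frac\gamma4.$$
The probability that $x$ is light and yields a label is at most $(1-b/m)\delta$, and on that event $\psi_x\ge-2$. Summing over $x$, the light states contribute to $\mathbb EX$ at least
$$L\big((1-\delta)\gamma/4-2\delta\big)\ge\gamma L/8.$$

**Step 4: the other states.** We always have $\psi_u\ge0$. The masking states and $v$ contribute to $X$ as follows, in the three parts of the theorem.

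1. For a proper learner, their total is either $0$ or $\pm(V(o,1)-V(o,2))(Z-b)$. Its expectation is at least $-2\sqrt b$.
2. In RL with $K\ge3$, their total is $0$ for every learner, since $V(3,a)$ does not depend on $a$.
3. In general, their total is at least $-2(Z+b)$, which has expectation $-4b$.

**Step 5: the parameters.** Take $\delta=(c_0\sqrt b/m)^{1/q}$. For any $1\le b\le m/2$, we have $\delta^q\le c_0m^{-1/2}$, so all the conditions on $\delta$ hold when $S$ is large. Moreover,
$$L\ge\tfrac12c_0^{1/q}\,m^{1-1/q}\,b^{1/(2q)}\ge\tfrac12c_0^{1/q}\,m^{1/4}\sqrt b.\tag{5}$$
Hence $4\sqrt b+16\le\gamma L/32$ for $S\ge S_0$, uniformly in $b$.

For parts 1 and 2, take $b=\min\{N,m/2\}$. Steps 3 and 4 show that (4) is at least
$$\frac{\gamma L}{16\bar\Lambda}\ge\frac{\gamma L}{32(2N+L)}\gtrsim\min\{1,L/N\}.$$
By (5), $L/N\gtrsim\Phi_q(N,S)$.

For part 3, put $\kappa=(2q-2)/(2q-1)$ and $b=\min\{N,c_1m^\kappa\}$, where $c_1\le1/2$ is a positive constant. By (5),
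$$L/b\ge\tfrac12c_0^{1/q}c_1^{-(1-1/(2q))}.$$
Choose $c_1$ so small that $4b\le\gamma L/32$, and then choose $S_0$ so large that $b\ge1$. Again (4) is at least $\gamma L/(16\bar\Lambda)\gtrsim\min\{1,L/N\}$. Since $L\ge b$, this is at least a constant times $\min\{1,S^\kappa/N\}$.

In each part, some instance has excess loss at least the average over the prior. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

Let $z$ be a column vector and let $j$ maximize $|z_j|$. Then $|(Bz)_j|\ge(1-e)|z_j|-e|z_j|$, so
$$\|Bz\|_\infty\ge\eta\|z\|_\infty.\tag{6}$$
Thus $B$ is invertible and the rows of $B^{-1}$ have $\ell_1$ norm at most $1/\eta$. This gives $|T|_B\le\eta^{-2}\|T\|_1$. It also gives $\|\rho B\|_1\ge\eta\|\rho\|_1$ for row vectors $\rho$. These facts hold for every member of $\mathcal C$.

Put $U=CB^{-1}$. Its rows sum to one, so $C_j-B_j=\sum_{l\ne j}U_{jl}(B_l-B_j)$. Therefore
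$$\Delta_j\le\sum_{l\ne j}|U_{jl}|.$$

Next we show that $|U_{jj}|\ge\eta$. Let $z$ be column $j$ of $B^{-1}$, so that $\|z\|_\infty\ge\|Bz\|_\infty=1$. Let $B'\in\mathcal C$ be the matrix $B$ with row $j$ replaced by $C_j$. The vector $B'z$ equals $U_{jj}$ in position $j$ and is zero elsewhere. Applying (6) to $B'$ proves the claim.

Now transform the first two modes of $\sum_jt_jC_j^{\otimes3}$. The vector at indices $(i,l)$ is $\sum_jt_jU_{ji}U_{jl}C_j$, and its $\ell_1$ norm is at least $\eta\sum_jt_j|U_{ji}U_{jl}|$. Sum over $i\ne l$ and keep only the terms with $i=j$. This gives
$$\Big|\sum_jt_jC_j^{\otimes3}\Big|_B\ge\eta\sum_jt_j|U_{jj}|\sum_{l\ne j}|U_{jl}|\ge\eta^2\sum_jt_j\Delta_j,$$
which is (2).

For $K=2$, let $\beta=B_{11}-B_{21}\in[\eta,1]$. Then $|U_{12}|=\Delta_1/\beta$ and $|U_{21}|=\Delta_2/\beta$. The diagonal entries $U_{11}=(C_{11}-B_{21})/\beta$ and $U_{22}=(C_{22}-B_{12})/\beta$ both lie in $[\eta/\beta,1/\beta]$. Hence
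$$\Big|\sum_jt_jC_j^{\otimes2}\Big|_B=2\,|t_1U_{11}U_{12}+t_2U_{21}U_{22}|\ge\frac2{\beta^2}(\eta t_2\Delta_2-t_1\Delta_1).$$
This implies (3) when the last expression is positive, and (3) is trivial otherwise. ∎

### B.2 Proof of Theorem 3

Here $\lesssim$ hides factors polynomial in $K$ and $1/\eta$. The event $N'>N/2$ has probability at most $4/N$. We may therefore analyze steps 2 and 3 as if enough records were always available, at an additive cost $O(1/N)$.

The counts $n_x$ are then independent Poisson variables with means $\lambda_x=n\mathbb P(x)$, and $\sum_x\lambda_x\le n$. Write
$$\Delta_j=\tfrac12\|\hat C_j-C_j\|_1,\qquad d_j=\mathbb E\Delta_j\le1,\qquad\nu=\min\{n,D\}.$$

**Step 1: the fitted matrix nearly removes disagreement.** Let $t_{G,j}$ be the number of tuples in family $G$ that come from items with clean label $j$. Given the counts, the tuples within a family are independent. If they have length $k$, the conditional mean of $\hat T_G$ is
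$$T_G=\sum_jt_{G,j}C_j^{\otimes k},$$
and $|T_G|_C=0$.

The conditional variances of the entries of $\hat T_G$ sum to at most $|G|$. By Cauchy–Schwarz, the variable
$$W=\max_{G\ne\emptyset}\frac{\|\hat T_G-T_G\|_1}{\sqrt{|G|}}$$
has conditional mean at most $3K^{3/2}$. (Put $W=0$ if all families are empty.) Comparing $\hat C$ with $C$ in step 3 of the algorithm gives $|\hat T_G|_{\hat C}\le\eta^{-2}W\sqrt{|G|}$. The triangle inequality then gives $|T_G|_{\hat C}\le2\eta^{-2}W\sqrt{|G|}$. Consequently,
$$\mathbb E|T_G|_{\hat C}\lesssim\sqrt{\mathbb E|G|}.\tag{7}$$

Let $\tau_{2,j}$, $\tau_{3,j}$ and $\tau_{*,j}$ be the means of $t_{G,j}$ for the three families. Since $0\le\Delta_j\le1$,
$$\big|\mathbb E[t_{G,j}\Delta_j]-d_j\,\mathbb Et_{G,j}\big|\le\sqrt{\operatorname{Var}t_{G,j}}.$$
For $G_2$ and $G_3$, the count is a sum of independent indicators, so its variance is at most $\mathbb E|G|$. For $G_*$, the variance is at most $n$, because $k\mapsto\lfloor k/3\rfloor$ is 1-Lipschitz on the integers. Combining (7) with (2) yields
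$$\tau_{*,j}d_j\lesssim\sqrt n,\qquad\tau_{3,j}d_j\lesssim\sqrt{\mathbb E|G_3|}.\tag{8}$$
If $K=2$, combining (7) with (3) yields
$$\tau_{2,2}d_2\lesssim\tau_{2,1}d_1+\sqrt{\mathbb E|G_2|},\tag{9}$$
and likewise with the two labels exchanged.

**Step 2: a bound at order $q$.** Put $z_x=\min\{\lambda_x,1\}$, so that $\sum_xz_x\le\nu$. For $k=2,3$, the Poisson law satisfies
$$z_x^k/17\le\mathbb P(n_x\ge k)\le z_x^k.\tag{10}$$
In particular, $\mathbb E|G_2|\le\nu$ and $\mathbb E|G_3|\le\nu$. We claim that
$$\tau_{q,j}d_j\lesssim\sqrt\nu\quad\text{for every }j.\tag{11}$$

For $q=3$ this follows from (8). For $q=2$, assume by symmetry that $\tau_{3,1}\ge\tau_{3,2}$. Then $\mathbb E|G_3|\le2\tau_{3,1}$, so (8) gives $d_1\sqrt{\tau_{3,1}}\lesssim1$. By (10) and Cauchy–Schwarz, with sums over the items of label 1,
$$\tau_{2,1}\le\sum z_x^2\le\Big(\sum z_x\sum z_x^3\Big)^{1/2}\le\sqrt{17\nu\,\tau_{3,1}}.$$
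Thus $\tau_{2,1}d_1\lesssim\sqrt\nu$. Inequality (9) now gives $\tau_{2,2}d_2\lesssim\sqrt\nu$, which proves (11).

**Step 3: from tuples to probability mass.** Write $nw_j=\ell_j^++\ell_j^-$. Here $\ell_j^+$ sums $\lambda_x$ over the items of label $j$ with $\lambda_x\ge1$, and $\ell_j^-$ sums over the other items of label $j$.

If $\lambda_x\ge1$, then
$$\mathbb E\lfloor n_x/3\rfloor\ge\tfrac15\mathbb E\big[n_x\mathbb 1\{n_x\ge3\}\big]=\tfrac15\lambda_x\mathbb P(n_x\ge2)\ge\lambda_x/20.$$
So $\ell_j^+d_j\lesssim\sqrt n$ by (8).

For the other items, (10) and the power-mean inequality give $\tau_{q,j}\ge(\ell_j^-)^q/(17D^{q-1})$. Since $d_j\le1$, inequality (11) implies
$$(\ell_j^-d_j)^q\le(\ell_j^-)^qd_j\lesssim D^{q-1}\sqrt\nu.$$
Adding the two parts, summing over $j$ and dividing by $n$ gives
$$\sum_jw_jd_j\lesssim N^{-1/2}+\Phi_q(N,D).$$

**Step 4: selecting the policy.** Condition on $\hat C$, which is independent of the last $\lfloor N/2\rfloor$ records. The terms averaged in step 4 of the algorithm have absolute value at most $1/\eta$. Their mean is $\mathbb E[C_{y(x)}\hat C^{-1}f_\pi(\omega)]$.

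Since $\hat C_j\hat C^{-1}f=f_j$ for every vector $f$, this mean differs from $J(\pi)/\Gamma$ by at most $(2/\eta)\sum_jw_j\Delta_j$. By Hoeffding's maximal inequality, the expected largest deviation of the averages from their means is at most
$$\eta^{-1}\sqrt{2\log(2M)/\lfloor N/2\rfloor}.$$
The excess loss is at most $2\Gamma$ times the sum of the expected bias bound and this deviation bound. If $\hat C=C$, the bias is zero. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** The excess loss is always bounded by a constant, which also covers $N=1$. For $q=2,3$, apply Theorem 3 and note that $\Phi_q(N,SA)\le A\,\Phi_q(N,S)$.

For $q=1$, we use the affine identity behind Lemma 1 of [1]. The conditional mean of the noisy reward is $(1-C_{12}-C_{21})\,r+\text{const}$, and the slope is at least $\eta$. All episodes have $H$ steps, so the constant shifts every policy value equally. Maximizing the empirical mean of $f_\pi(\omega)_{\tilde Y}$ therefore has excess loss $O(\sqrt{\log M/N})$, by Hoeffding's maximal inequality.

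**Lower bound.** For $q=2,3$, Theorem 2 supplies the term $\Phi_q$. For $q=1$, we have $\Phi_1\le N^{-1/2}$. It remains to prove a lower bound of order $\min\{1,\sqrt{\log M/N}\}$, for which we use the standard hypercube argument [20].

Let $d=\min\{\lfloor\log_2M\rfloor,\lfloor S/2\rfloor-1\}$, so that $d\asymp\log M$. Take $C=I$ and the initial states $(i,s)\in[d]\times\{\pm1\}$. At each of them, let action 1 be better than action 2 by a fixed margin. In BC, action 1 is the expert action. In RL, it pays the highest level while the other actions pay the lowest, and every action leads to an absorbing state with constant reward.

For $\sigma\in\{\pm1\}^d$, let $\pi_\sigma$ take action 1 at the states $(i,\sigma_i)$ and action 2 elsewhere. Let
$$\mu_\sigma(i,s)=\frac{1+s\sigma_i\zeta}{2d},\qquad\zeta=\tfrac14\min\{1,\sqrt{d/N}\}.$$
Only the initial states carry information about $\sigma$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their $N$-sample laws is at most $3N\zeta^2/d\le3/16$. By Pinsker's inequality, under a uniform $\sigma$ a proper learner gets each coordinate wrong with probability at least $1/4$. Each wrong coordinate costs $\zeta/d$ times the margin, so the excess loss is $\Omega(\zeta)$.

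The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
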